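# The Cost of Tuning Projection-based Confidence Intervals on the Same Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The projection-based confidence intervals of Yi and Zhang (2022) depend on a surrogate set of strong signals and on tuning constants, both chosen from the data that produce the interval. We determine how much coverage can be lost when these choices are arbitrary. For Gaussian designs with an unknown and possibly dense precision matrix, searching over all surrogate sets of size $m$ is asymptotically free when $m\log p=o(\sqrt n)$, and this range is sharp. Choosing a single tuning constant is not free. Its exact worst-case cost is given by a normalized Brownian motion on $[1,R]$, where $R$ is the observed ratio of the largest to the smallest variance over the tuning range. This yields a critical value that is valid for every selection rule and cannot be lowered. With Gaussian errors, the Brownian bound holds in finite samples for every fixed design.

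**Keywords:** Confidence interval, Debiased Lasso, Gaussian comparison, Post-selection inference, Tuning parameter.

## 1 Introduction

A debiased Lasso interval is built from a projection direction that trades bias against variance [Zhang and Zhang (2014); van de Geer et al. (2014); Javanmard and Montanari (2014)]. When the precision matrix of the design is sparse, reasonable directions approximate the same oracle. When it is not, different valid directions can have different asymptotic variances [van de Geer (2019)]. The analyst then holds several intervals that remain distinct in the limit.

Yi and Zhang (2022) made this freedom explicit. Their bias reducing projection (BRP) estimator solves a quadratic program with one weight $C_1$ for a surrogate set of strong signals and another weight $C_2$ for the remaining variables. Their modified estimator (MBRP) is exactly orthogonal to the surrogate set. In practice, the set and the weights are chosen using the response. In their theory, the weights are nonrandom, and a gap between strong and weak signals makes the set nonrandom in the limit. That argument needs a screening constant $\tau>16e$, while their simulations use $\tau=2$.

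We ask what coverage these intervals retain when the set and the weights may depend on the data in any way. The answer has three parts.

(i) The surrogate set may be any set of size $o(\sqrt n/\log p)$, with no gap condition and no sample splitting. Beyond that size, selection can drive the coverage to zero.

(ii) Choosing $C_2$ can reduce the coverage of a nominal $1-\alpha$ interval to
$$\mathsf P\Big(\sup_{1\le t\le R}|W(t)|/\sqrt t\le z_{1-\alpha/2}\Big),$$
and no further. Here $W$ is a standard Brownian motion and $\sqrt R$ is the ratio of the longest to the shortest interval on the tuning range.

(iii) The bootstrap rule of Yi and Zhang, on a fixed grid, does not pay this cost.

Thus a search over about $p^m$ sets is harmless, while a search over one scalar is not.

Several earlier results are close to ours. Berk et al. (2013) protect least squares against arbitrary model selection, for targets that change with the model. Their constant can be of order $\sqrt{m\log p}$, and Bachoc et al. (2018) reduce it under a restricted isometry condition. We keep the target fixed and obtain the order $1+m\log p/\sqrt n$ without any near-orthogonality. Belloni et al. (2014) allow extra controls in post-double-selection, assuming approximate sparsity of both regressions. Li et al. (2021) study exact orthogonalization against screened variables under a sparse precision matrix. We assume no structure on the precision matrix beyond bounded eigenvalues.

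For tuning parameters, the closest work is Armstrong and Kolesár (2018), who derive kernel-specific asymptotic corrections for bandwidth snooping. Their correction for the uniform kernel is the law in (ii). We show that this law bounds the bias–variance path of every design in finite samples. That path is studied for a prespecified bias constraint by Armstrong et al. (2020). Our comparison step uses the method of Royen (2014, 2015). Our stability argument is related to the leave-one-out analysis of Javanmard and Montanari (2018) and to the identities of Bellec and Zhang (2023) for convex penalties.

Section 2 treats the tuning path for a fixed design. Section 3 adds the surrogate set and shows that the results are sharp. Section 4 covers the bootstrap rule, and Section 5 concludes. All proofs are in the Supplementary Material.

We write $\|\cdot\|$ for the Euclidean or operator norm, $e_k$ for a coordinate vector, and $\mathbf X_A$ for the columns of $\mathbf X$ indexed by $A$. The standard normal distribution function is $\Phi$.

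## 2 The projection path

Consider the model
$$Y=\mathbf X\beta+\epsilon,\qquad \mathbf X=(X_1,\dots,X_p)\in\mathsf R^{n\times p},\qquad \|\beta\|_0\le s_0,\tag{1}$$
with $p\ge n\ge2$, $s_0\ge1$ and noise level $\sigma$. Fix the target index $j$ and put $J=\{1,\dots,p\}\setminus\{j\}$.

### 2.1 Motivation

For $A\subset J$, let $v(A,C_1,C_2)$ minimize
$$f(v)=\|v\|^2+\frac{C_1}{\log p}\|\mathbf X_A^\top v\|_\infty^2+\frac{C_2}{\log p}\|\mathbf X_{J\setminus A}^\top v\|_\infty^2\quad\text{subject to }v^\top X_j=n.\tag{2}$$
This is program (8) of Yi and Zhang, multiplied by $n$. We read $C_1=\infty$ as the constraint $\mathbf X_A^\top v=0$, which gives their MBRP direction. When $A=\emptyset$ we write $v(C_2)$.

Given preliminary estimators $\hat\beta$ and $\hat\sigma$, put $\tilde\beta_j(v)=v^\top(Y-\mathbf X_J\hat\beta_J)/n$ and
$$T(v)=\frac{n\{\tilde\beta_j(v)-\beta_j\}}{\hat\sigma\|v\|}=\frac{\sigma}{\hat\sigma}Z(v)+\frac{v^\top\mathbf X_J(\beta-\hat\beta)_J}{\hat\sigma\|v\|},\qquad Z(v)=\frac{v^\top\epsilon}{\sigma\|v\|}.\tag{3}$$
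The interval $\tilde\beta_j(v)\pm z\hat\sigma\|v\|/n$ covers $\beta_j$ exactly when $|T(v)|\le z$. The last term of $T(v)$ can be bounded however $v$ was chosen. The difficulty lies in $Z(v)$, which need not be close to normal once $v$ depends on $\epsilon$.

### 2.2 A Brownian bound

Define
$$F_R(z)=\mathsf P\Big(\sup_{1\le t\le R}|W(t)|/\sqrt t\le z\Big),$$
and let $q_\alpha(R)$ solve $F_R(q)=1-\alpha$. The link with Brownian motion comes from the following lemma.

**Lemma 1.** *Let $X_j\ne0$, $C<C'$, $v=v(C)$ and $v'=v(C')$. Then*
$$v^\top v'\ge\|v\|^2,\qquad\text{and hence}\qquad\|v'-v\|^2\le\|v'\|^2-\|v\|^2.\tag{4}$$
*Moreover, the angle between $v$ and $v'$ is at most $\frac12\log(C'/C)$.*

**Theorem 1.** *Let $\mathbf X$ be any fixed matrix with $X_j\neq0$, and let $\epsilon\sim N(0,\sigma^2\mathbf I)$. For $0<\underline C\le\overline C<\infty$, put*
$$\hat R=\frac{\|v(\overline C)\|^2}{\|v(\underline C)\|^2},\qquad Z^*=\sup_{\underline C\le C\le\overline C}|Z(v(C))|.$$
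*Then, for every $z>0$,*
$$\mathsf P(Z^*\le z)\ge F_{\hat R}(z),\tag{5}$$
$$\mathsf P(Z^*>z)\le2\{1-\Phi(z)\}+\frac{\log(\overline C/\underline C)}{2\pi}e^{-z^2/2}.\tag{6}$$

The law $F_R$ is the one tabulated, on the squared scale, by Andrews (1993). For example, $q_{0.05}(R)$ is about $2.6$ when the interval lengths vary by a factor of $1.5$, and about $2.8$ when they vary by a factor of $3$.

Bound (6) is a tube inequality in the manner of Hotelling (1939), and it does not involve the design. For the range $[0.3,15]$ used by Yi and Zhang, it gives $\mathsf P(Z^*\le1.96)\ge0.858$ and $\mathsf P(Z^*\le2.42)\ge0.95$.

Theorem 3 below shows that (5) is attained in the limit. The constant in (6) is also optimal.

**Proposition 1.** *Fix $\underline C<\overline C$. As $z\to\infty$, the supremum of $\mathsf P(Z^*>z)$ over all $n$, $p$ and $\mathbf X$ is asymptotic to $(2\pi)^{-1}\log(\overline C/\underline C)e^{-z^2/2}$.*

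**Remark 1.** Apart from continuity of the path, the proof of (5) uses only (4), which holds for the minimum-norm points of any nested family of closed convex sets. The bound therefore also covers the directions of Javanmard and Montanari (2014) as their constraint level varies, and the MBRP directions with a fixed set $A$.

## 3 Methodology

### 3.1 Surrogate set

We now let $n\to\infty$ and impose the following conditions.

**Assumption 1.** *The rows of $\mathbf X$ are i.i.d. $N(0,\mathbf\Sigma)$, and the eigenvalues of $\mathbf\Sigma$ lie in $[\Lambda^{-1},\Lambda]$ for a constant $\Lambda$.*

**Assumption 2.** *The error $\epsilon$ is independent of $\mathbf X$, and $\|\epsilon\|^2/n\to\sigma^2>0$ in probability.*

**Assumption 3.** *$\|\hat\beta-\beta\|_1=O_p(s_0\sqrt{\log p/n})$, and $\hat\sigma/\sigma\to1$ in probability.*

**Assumption 4.** *The grid $\mathcal G$ is a nonrandom set of at most $p$ pairs in $[\underline C,\infty]\times[\underline C,\overline C]$. The upper end $\overline C$ is bounded, and $\underline C$ may tend to zero.*

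Assumption 1 is stronger than the sub-Gaussian design condition of Yi and Zhang. In exchange, the errors need no tail condition, and no Lyapunov condition is imposed on the directions. Below, $K$ is a constant that may change from line to line. Unless stated otherwise, it depends only on $\Lambda$ and the bound on $\overline C$.

**Proposition 2.** *Suppose Assumptions 1 and 4 hold, $m\ge1$ and $m\log p=o(n\underline C)$. With probability tending to one,*
$$\max_{|A|\le m}\ \max_{(C_1,C_2)\in\mathcal G}\|v(A,C_1,C_2)-v(C_2)\|^2\le Km\log p/\underline C.\tag{7}$$

The dual solution of (2) need not be sparse, so the usual cone argument does not give (7). The proof shows instead that, up to a small error, any few dual coefficients are a Lipschitz function of the dual residual.

### 3.2 An interval that is valid for every selection rule

**Theorem 2.** *Suppose Assumptions 1–4 hold, $m\ge1$ and*
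$$(s_0+m)\log p=o\big(\sqrt{n\underline C}\big).\tag{8}$$
*Then*
$$\max_{|A|\le m}\ \max_{(C_1,C_2)\in\mathcal G}\big|T(v(A,C_1,C_2))-Z(v(C_2))\big|=o_p(1).\tag{9}$$
*Let $\hat v=v(\hat A,\hat C_1,\hat C_2)$, where $|\hat A|\le m$ and $(\hat C_1,\hat C_2)\in\mathcal G$ are chosen from the data in any way. Then $\mathsf P(|T(\hat v)|\le z)\ge EF_{\hat R}(z)-o(1)$ for each $z>0$, and*
$$\liminf_{n\to\infty}\mathsf P\Big(\beta_j\in\tilde\beta_j(\hat v)\pm q_\alpha(\hat R)\,\hat\sigma\|\hat v\|/n\Big)\ge1-\alpha.\tag{10}$$
*If $\hat C_2$ is nonrandom, then $T(\hat v)\xrightarrow{d}N(0,1)$.*

Computing $\hat R$ takes two quadratic programs. The last assertion removes the gap condition from the theory of Yi and Zhang. Let $\hat v_l$ be the direction $v(C_0)$ for target $l$. Their surrogate set is
$$\mathcal A(\tau)=\Big\{l\in J:\ \frac{n|\tilde\beta_l(\hat v_l)|}{\hat\sigma\|\hat v_l\|}>\sqrt{\tau\log p}\Big\}.$$

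**Corollary 1.** *Suppose Assumptions 1–3 hold, $C_0,C_1,C_2$ and $\tau$ are fixed, and $s_0\log p=o(\sqrt n)$. Suppose also that $p^{1-\tau'/2}\log p=o(\sqrt n)$ for some $\tau'\in(0,\tau)$. Then the studentized BRP and MBRP estimators based on $\mathcal A(\tau)$ converge in distribution to $N(0,1)$.*

The condition on $\tau$ holds for every $\tau>2$. It holds for $\tau=2$ when $p$ grows polynomially in $n$.

### 3.3 Sharpness

The critical value in (10) cannot be lowered for any value of $R$.

**Theorem 3.** *Fix $R>1$ and suppose $(s_0+m)\log p=o(\sqrt n)$. There are covariance matrices with unit diagonal and $(\mathbf\Sigma^{-1})_{jj}=R$, and grids $\mathcal G$, that satisfy Assumptions 1 and 4 and (8) and have the following properties. The ratio $\hat R$ tends to $R$ in probability, and under Assumptions 2 and 3,*
$$\mathsf P\Big(\max_{(C_1,C_2)\in\mathcal G}|T(v(C_2))|\le z\Big)\to F_R(z)\qquad\text{for every }z>0.$$

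When $\beta_j=0$, the maximum is attained by an observable rule: report the smallest $p$-value. The proof also shows that grids not depending on $n$ come arbitrarily close to the limit $F_R(z)$.

The restriction on $m$ is sharp for every design in Assumption 1.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Fix $C_1\in(0,\infty]$, $C_2\in(0,\infty)$ and $\kappa>0$. Let $n\le p^{1-\kappa}$, $m\log p=o(n)$ and $m\log p/\sqrt n\to\infty$. There is a constant $K=K(\Lambda,C_1,C_2,\kappa)$ such that, with probability tending to one,*
$$\frac{m\log p}{K\sqrt n}\le\max_{|A|\le m}|Z(v(A,C_1,C_2))|\le\frac{Km\log p}{\sqrt n}.$$
*If also Assumption 3 holds, $s_0\log p=O(\sqrt n)$ and $\beta_j=0$, then the interval with the smallest $p$-value has coverage tending to zero for every fixed critical value.*

## 4 Selecting the tuning parameters by the bootstrap

The rule of Yi and Zhang draws $B$ residual bootstrap samples while holding the directions fixed. It declares a grid point admissible if enough of its bootstrap intervals cover $\hat\beta_j$, and it returns the admissible point with the shortest intervals. We treat all points as admissible if none passes.

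**Proposition 3.** *Suppose the conditions of Theorem 2 hold, with $\mathcal G$ and $B$ not depending on $n$. Let the errors be i.i.d. from a fixed law with mean zero and variance $\sigma^2$, and let $\|\mathbf X(\hat\beta-\beta)\|^2=o_p(n)$. Suppose the bootstrap versions of $\hat\beta$ and $\hat\sigma$ satisfy Assumption 3 with $\hat\beta$ in place of $\beta$. Then, for any data-dependent $\hat A$ with $|\hat A|\le m$, the bootstrap choice of $(\hat C_1,\hat C_2)$ gives $T(\hat v)\xrightarrow{d}N(0,1)$.*

This rule escapes the cost in Theorem 3 because, in the limit, it ignores the observed errors. A rule that inspects the estimates along the path has no such protection, and (10) is meant for that case.

## 5 Concluding remark

For Gaussian designs, the data-dependent choices in a projection-based interval behave as follows.

- The surrogate set and its weight $C_1$ are free up to set size $o(\sqrt n/\log p)$, and this order is sharp.
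- The weight $C_2$ has worst-case coverage exactly $F_R(z_{1-\alpha/2})$. The critical value $q_\alpha(\hat R)$ restores the nominal level.
- Bootstrap calibration on a fixed grid needs no correction.

Theorem 1 holds for every design, but our proof of Proposition 2 uses Gaussian independence. We do not know whether (7) holds for all sub-Gaussian designs.

## 6 Supplementary Material

### 6.1 A comparison inequality

Slepian's inequality is one-sided. The two-sided version below and the determinant method behind it are due to Royen (2014, 2015). We include a proof.

**Lemma 2.** *Let $0<t_1<\dots<t_N$, and let $\Gamma_0$ be the correlation matrix of $W(t_1),\dots,W(t_N)$. Let $\Gamma_1$ be a correlation matrix with $\Gamma_1\ge\Gamma_0$ entrywise. Then the cube $[-z,z]^N$ has at least as much probability under $N(0,\Gamma_1)$ as under $N(0,\Gamma_0)$.*

*Proof.* Put $\Gamma_a=(1-a)\Gamma_0+a\Gamma_1$, and let $\Gamma_{a,I}$ be its principal submatrix on $I$. Since $W$ has independent increments, $\Gamma_{0,I}^{-1}$ is tridiagonal with nonpositive off-diagonal entries. The function $a\mapsto\log\det\Gamma_{a,I}$ is concave on $[0,1)$, and its derivative at zero is
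$$\operatorname{tr}\{\Gamma_{0,I}^{-1}(\Gamma_{1,I}-\Gamma_{0,I})\}\le0.$$
Hence every $\det\Gamma_{a,I}$ is nonincreasing in $a$.

Let $S_a^{(k)}\in\mathsf R^N$ be half the coordinatewise sum of squares of $k$ independent $N(0,\Gamma_a)$ vectors. For $\lambda\in[0,\infty)^N$,
$$Ee^{-\lambda^\top S_a^{(k)}}=\det\{\mathbf I+\Gamma_a\operatorname{diag}(\lambda)\}^{-k/2}=\Big(\sum_I\det\Gamma_{a,I}\prod_{i\in I}\lambda_i\Big)^{-k/2}.$$
Write $\partial_I=\prod_{i\in I}\partial/\partial x_i$. Differentiation shows that $\psi(x)=e^{-\lambda^\top x}$ satisfies
$$\frac{d}{da}E\psi(S_a^{(1)})=-\frac12\sum_{I\ne\emptyset}\frac{d\det\Gamma_{a,I}}{da}\,E\big[(-1)^{|I|}\partial_I\psi(S_a^{(3)})\big].\tag{11}$$
By linearity, (11) holds for $\psi(x)=\prod_iP(e^{-x_i})$ with any polynomial $P$.

Take $P(y)=\mathsf P\{\operatorname{Bin}(d,y)\ge de^{-z^2/2}\}$, which is nondecreasing on $[0,1]$ with values in $[0,1]$. Then $(-1)^{|I|}\partial_I\psi\ge0$, so $E\psi(S_1^{(1)})\ge E\psi(S_0^{(1)})$. Let $d\to\infty$ and use bounded convergence. ♢

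### 6.2 Technical details in Section 2

*Proof of Lemma 1.* Put $h=\|\mathbf X_J^\top v\|_\infty/\sqrt{\log p}$, and define $h'$ likewise from $v'$. Comparing the two objectives at $v$ and $v'$ gives $h'\le h$.

At $(1-t)v+tv'$, the objective with constant $C$ is at most $\|(1-t)v+tv'\|^2+C\{(1-t)h+th'\}^2$. This bound equals the minimum at $t=0$, so its derivative there is nonnegative. The same reasoning applies at $v'$. Therefore
$$v^\top v'-\|v\|^2\ge Ch(h-h'),\qquad\|v'\|^2-v^\top v'\le C'h'(h-h').$$
The first inequality proves (4). Since $h'\le h$, the two together give
$$(C+C')v^\top v'\ge C'\|v\|^2+C\|v'\|^2\ge2\sqrt{CC'}\,\|v\|\|v'\|.$$
So the cosine of the angle is at least $\operatorname{sech}y$, where $y=\frac12\log(C'/C)$. Finally, $\arccos(\operatorname{sech}y)=\int_0^y\operatorname{sech}x\,dx\le y$. ♢

*Proof of Theorem 1.* By Lemma 1, $Z(v(C))$ is continuous in $C$, so it suffices to treat finitely many values of $C$. By (4), directions of equal norm coincide, and we discard repetitions. Put $t_i=\|v_i\|^2/\|v(\underline C)\|^2\in[1,\hat R]$. For $t_i<t_k$, (4) gives
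$$\operatorname{Corr}\{Z(v_i),Z(v_k)\}\ge\sqrt{t_i/t_k}=\operatorname{Corr}\{W(t_i),W(t_k)\}.$$
Lemma 2 proves (5).

For (6), let $v$ and $v'$ meet at angle $\phi$, and project $\epsilon/\sigma$ on their plane. The radius exceeds $z$ with probability $e^{-z^2/2}$. Given the radius, the events $\{Z(v)>z\}$ and $\{Z(v')>z\}$ are arcs that differ by a rotation through $\phi$. Hence
$$\mathsf P\{Z(v)\le z<Z(v')\}\le\frac{\phi}{2\pi}e^{-z^2/2}.$$
Sum this over consecutive values of $C$ and over both signs, and add the exceedance probability at the first value. The angles total at most $\frac12\log(\overline C/\underline C)$. ♢

*Proof of Proposition 1.* The upper bound is (6). For the lower bound, let $\xi$ be the stationary Gaussian process with Matérn correlation $k(x)=(1+|x|/2)e^{-|x|/2}$. Fix $c_1,\dots,c_N\in[\underline C,\overline C]$. Choose $w_i\in\mathsf R^N$ with $w_i^\top w_l=\sqrt{c_ic_l}\,k(\log(c_l/c_i))$, and define
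$$\ell_i(w)=1-\tfrac12\log c_i-w_i^\top w/c_i.$$
With $x=\log(c_l/c_i)$ we have $\ell_l(w_l)-\ell_i(w_l)=e^{x/2}k(x)-1-x/2$. This is zero for $x\ge0$. It is nonnegative for $x<0$ because $\tanh(|x|/2)\le|x|/2$. Thus $-w_l/c_l$ is a subgradient of $\max_i\ell_i$ at $w_l$, and $w_l$ minimizes $\|w\|^2+2c_l\max_i\ell_i(w)$.

Take $n=p=N+1$ and $X_j=(nM,0,\dots,0)^\top$, so that the feasible vectors are $v=(1/M,w)$. Choose the other $N$ columns so that their inner products with $v$ are $\sqrt{\log p}\,\{M+\ell_i(w)/M\}$. Up to an additive constant, the objective is
$$\|w\|^2+C\max_i\{2\ell_i(w)+\ell_i(w)^2/M^2\}.$$
By strong convexity, $v(c_l)\to(0,w_l)$ as $M\to\infty$. The points $c_l$ were arbitrary, so the supremum in question is at least $\mathsf P(\sup_{[0,L]}|\xi|>z)$, where $L=\log(\overline C/\underline C)$.

For a stationary process with correlation $1-\lambda x^2/2+o(x^2)$ that is below one away from zero, Pickands (1969) gives
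$$\mathsf P\Big(\sup_{[0,L]}\xi>z\Big)\sim\frac{L\sqrt\lambda}{2\pi}e^{-z^2/2}.$$
Here $\lambda=1/4$. Since $k\ge0$, the process is associated [Pitt (1982)], so the events $\{\sup\xi>z\}$ and $\{\inf\xi<-z\}$ are negatively correlated. The two-sided probability is therefore asymptotic to twice the one-sided one. ♢

### 6.3 The dual program

Fix $A,C_1,C_2$. Put $A'=J\setminus A$, $\rho_i=\log p/C_i$ and
$$Q(b)=\|\mathbf Xb\|^2+\rho_1\|b_A\|_1^2+\rho_2\|b_{A'}\|_1^2.$$
The seminorm $\sqrt Q$ attains its minimum on every affine subspace. Let $\hat b$ minimize $Q$ subject to $b_j=1$, and put $r=\mathbf X\hat b$ and $D=Q(\hat b)$. For a subgradient $g$ of $\|\cdot\|_1$ at $\hat b$,
$$\mathbf X_A^\top r=-\rho_1\|\hat b_A\|_1g_A,\qquad\mathbf X_{A'}^\top r=-\rho_2\|\hat b_{A'}\|_1g_{A'}.\tag{12}$$

**Lemma 3.** *For every $w\in\mathsf R^n$ and every $b$ with $b_j=1$,*
$$Q(b)\ge\|\mathbf Xb-w\|^2+2w^\top X_j-f(w).\tag{13}$$
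*Moreover, $r^\top X_j=D$ and $Q(b)\ge D+\|\mathbf Xb-r\|^2$. If $D>0$, the solution of (2) is $nr/D$ and its value is $n^2/D$.*

*Proof.* Expand $\|\mathbf Xb\|^2$ around $w$. Then use
$$2w^\top\mathbf X_Ab_A+\rho_1\|b_A\|_1^2\ge-\|\mathbf X_A^\top w\|_\infty^2/\rho_1$$
and the same bound on $A'$. When $\rho_1=0$, either $\mathbf X_A^\top w=0$ or $f(w)=\infty$. This proves (13).

By (12), $r^\top X_j=D$ and $f(r)\le D$. Taking $w=r$ in (13) gives the second inequality. For feasible $v$, taking $b=\hat b$ and $w=Dv/n$ gives $f(v)\ge n^2/D$. The vector $nr/D$ attains this bound. ♢

Now assume the conditions of Proposition 2. Put $\mathbf\Theta=\mathbf\Sigma^{-1}$, $\rho=\log p/\underline C$ and $k_0=\lfloor a_0n/\log p\rfloor$ for a small constant $a_0$. Then $\rho m=o(n)$ and $m=o(k_0)$. Let $\mathcal E$ be the event that, for all $2k_0$-sparse $b$,
$$K^{-1}\sqrt n\|b\|\le\|\mathbf Xb\|\le K\sqrt n\|b\|,\qquad\|\mathbf X\mathbf\Theta b\|\le K\sqrt n\|b\|,\tag{14}$$
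and that all entries of $\mathbf\Theta\mathbf X^\top\mathbf X/n-\mathbf I$ are at most $K\sqrt{\log p/n}$ in absolute value. The Gaussian singular value bounds, Bernstein's inequality and a union bound give $\mathsf P(\mathcal E)\to1$ [see Vershynin (2018)].

On $\mathcal E$, the feasible multiple of $\mathbf X\mathbf\Theta e_j$ has objective at most $Kn$ when $A=\emptyset$. Also, every feasible $v$ has $\|v\|\ge n/\|X_j\|$. Hence, for $A=\emptyset$ and $C\in[\underline C,\overline C]$,
$$D\ge n/K,\qquad\sqrt n/K\le\|v(C)\|\le K\sqrt n,\qquad\|\mathbf X_J^\top v(C)\|_\infty\le K\sqrt{n\rho}.\tag{15}$$
These bounds hold for all target indices at once. On $\mathcal E$ we also have, for every $|A|\le m$,
$$\|r\|^2\le D\le Kn,\qquad\|\hat b\|\le K.\tag{16}$$
The first bound is $D\le Q(e_j)$, and it implies $\|\hat b_{A'}\|_1^2\le Kk_0$. For the second, split $A'$ into blocks of size $k_0$ in decreasing order of $|\hat b_k|$. The Euclidean norms of all blocks but the first sum to at most $\|\hat b_{A'}\|_1/\sqrt{k_0}\le K$. The remaining part of $\hat b$ is $2k_0$-sparse, and its image under $\mathbf X$ has norm at most $\|r\|+K\sqrt n$. Now apply (14).

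**Lemma 4.** *Fix $|A|\le m$, $(C_1,C_2)\in\mathcal G$ and a subspace $L\subset\mathsf R^p$ of dimension at most $q=m+2$ that contains $\mathbf\Theta e_j$. For large $n$, on $\mathcal E$ and outside an event of probability at most $2p^{-3q}$, there is a scalar $\nu$ such that*
$$|\ell^\top(\mathbf X^\top r-\nu\mathbf\Sigma\hat b)|\le K\sqrt{nm\log p}\,\|\ell\|\qquad\text{for all }\ell\in L.$$

*Proof.* Let the columns of $\mathbf U$ span $L$ and satisfy $\mathbf U^\top\mathbf\Sigma\mathbf U=\mathbf I$. Then $\mathbf G=\mathbf X\mathbf U$ has i.i.d. standard normal entries and is independent of $\mathbf X^\perp=\mathbf X-\mathbf G\mathbf U^\top\mathbf\Sigma$. With $\theta(b)=\mathbf U^\top\mathbf\Sigma b$,
$$\mathbf Xb=\mathbf G\theta(b)+\mathbf X^\perp b.$$
Write $\mathbf\Theta e_j=\mathbf Ua$. Then $b_j=a^\top\theta(b)$ and $\|a\|^2=\Theta_{jj}\le\Lambda$.

Fix $\theta$ with $a^\top\theta=1$. Minimize $Q$ subject to $\theta(b)=\theta$, and let $r_\theta$ be the unique value of $\mathbf Xb$ at the minimum. It depends only on $(\mathbf G\theta,\mathbf X^\perp)$. If $\mathbf P_\theta$ projects on the orthogonal complement of $\theta$, then $\mathbf G\mathbf P_\theta$ is independent of this pair. Thus, conditionally,
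$$\mathbf P_\theta\mathbf G^\top r_\theta\sim N(0,\|r_\theta\|^2\mathbf P_\theta).$$
Take a $p^{-3}$-net of $\{\theta:a^\top\theta=1,\ \|\theta\|\le K\}$ with at most $(Kp^3)^q$ points. Outside an event of probability at most $2p^{-3q}$, we have $\|\mathbf G\|\le K\sqrt n$ and
$$\|\mathbf P_\theta\mathbf G^\top r_\theta\|\le K\sqrt{q\log p}\,\|r_\theta\|\quad\text{at every point of the net.}$$

By (16), some net point $\theta$ is within $p^{-3}$ of $\hat\theta=\theta(\hat b)$. The vector $b'=\hat b+\mathbf U(\theta-\hat\theta)$ satisfies $\theta(b')=\theta$. On $\mathcal E$ we have $\sqrt{Q(x)}\le K\sqrt n\|x\|_1\le Kp\|x\|$ for all $x$, so $Q(b')\le D+1$. Lemma 3 then gives $\|r_\theta-r\|\le1$. Consequently,
$$\|\mathbf G^\top r-\nu\theta\|=\|\mathbf P_\theta\mathbf G^\top r\|\le K\sqrt{nq\log p},\qquad\nu=\theta^\top\mathbf G^\top r/\|\theta\|^2.$$
Since $\|\theta\|\ge\Lambda^{-1/2}$, we have $|\nu|\le Kn$. Hence $\theta$ may be replaced by $\hat\theta$ in the leftmost norm. Finally, $\mathbf G^\top r-\nu\hat\theta=\mathbf U^\top(\mathbf X^\top r-\nu\mathbf\Sigma\hat b)$, and every $\ell=\mathbf Ux$ has $\|x\|^2\le\Lambda\|\ell\|^2$. ♢

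### 6.4 Technical details in Section 3

*Proof of Proposition 2.* Use the superscript $0$ for the program with the empty set and weight $C_2$, and $1$ for the program with $(A,C_1,C_2)$. Let $b^0,b^1$ be the dual solutions, and put $\Delta=b^1-b^0$ and $\bar A=A\cup\{j\}$. Apply Lemma 4 to both programs, with $L$ spanned by $e_j$ and $\{\mathbf\Theta e_k:k\in\bar A\}$. There are at most $2p^{m+1}$ applications, so all succeed with probability tending to one.

*Step 1: the coefficients on $A$.* Taking $\ell=e_j$ gives $|D^0-\nu^0(\mathbf\Sigma b^0)_j|=o(n)$. By (15) and (16), $|\nu^0|\ge n/K$. Next take $\ell=\mathbf\Theta x$ with $x$ supported on $\bar A$, and subtract the two conclusions. Since $r^1-r^0=\mathbf X\Delta$, (14) gives
$$\|\nu^1b^1_{\bar A}-\nu^0b^0_{\bar A}\|\le K\sqrt n\big(\|\mathbf X\Delta\|+\sqrt{m\log p}\big).$$
The $j$th coordinate shows that $|\nu^1-\nu^0|$ obeys the same bound. As $\|b^1\|\le K$, it follows that
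$$\sqrt n\|\Delta_A\|\le K\big(\|\mathbf X\Delta\|+\sqrt{m\log p}\big).\tag{17}$$

*Step 2: the residuals.* Put $x_i=\|b_A^i\|_1$, $y_i=\|b_{A'}^i\|_1$ and $\lambda=\rho_2(x_0+y_0)$. By (16), $\lambda\le K\sqrt{n\rho}$ and $x_0^2\le Km$. Using (12), $\Delta_j=0$ and the subgradient inequalities,
$$\begin{aligned}\|\mathbf X\Delta\|^2&=\Delta_A^\top(\lambda g_A^0-\rho_1x_1g_A^1)+\Delta_{A'}^\top(\lambda g_{A'}^0-\rho_2y_1g_{A'}^1)\\&\le\lambda\|\Delta_A\|_1+\rho_1x_1(x_0-x_1)+\rho_2(x_0+y_0-y_1)(y_1-y_0)\\&\le\lambda\sqrt m\|\Delta_A\|+(\rho_1+\rho_2)x_0^2/4.\end{aligned}$$
Insert (17) and use $\log p\le K\rho$. This gives $\|\mathbf X\Delta\|^2\le K\sqrt{\rho m}\|\mathbf X\Delta\|+K\rho m$, and so $\|r^1-r^0\|^2\le K\rho m$.

*Step 3: normalization.* We have $|D^1-D^0|=|X_j^\top(r^1-r^0)|\le K\sqrt{n\rho m}=o(n)$, so $D^1\ge n/K$. The formula $v^i=nr^i/D^i$ now gives (7). ♢

On the same event, (12) and (16) show that $v=v(A,C_1,C_2)$ satisfies
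$$\|\mathbf X_J^\top v\|_\infty\le K\sqrt{n\rho},\qquad\|\mathbf X_A^\top v\|_\infty\le K\rho_1\sqrt m.\tag{18}$$

*Reduction to Gaussian errors.* Let $\zeta\sim N(0,\mathbf I_n)$ be independent of $(\mathbf X,\epsilon)$. Choose an orthogonal matrix $\mathbf O$, depending only on $(\epsilon,\zeta)$, with $\mathbf O\epsilon=\|\epsilon\|\zeta/\|\zeta\|$. Then $\mathbf O\mathbf X$ has the law of $\mathbf X$, is independent of $\zeta$, and has the same Gram matrix. Its directions are the vectors $\mathbf Ov$, and
$$Z(v)=\frac{\|\epsilon\|}{\sigma\|\zeta\|}\cdot\frac{(\mathbf Ov)^\top\zeta}{\|\mathbf Ov\|}.$$
Up to one common factor $1+o_p(1)$, the variables $Z(v)$ therefore have the same joint law with $\mathbf X^\top\mathbf X$ as under Gaussian errors. We use this in the next four proofs.

*Proof of Theorem 2.* By (7) and (15), the unit vectors along $v(A,C_1,C_2)$ and $v(C_2)$ differ by at most $K\sqrt{\rho m/n}$. There are at most $p^{m+1}$ such differences. A Gaussian union bound, given $\mathbf X$, shows that with probability tending to one,
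$$\max|Z(v(A,C_1,C_2))-Z(v(C_2))|\le Km\log p/\sqrt{n\underline C}.\tag{19}$$
By (18) and Assumption 3, the bias term in (3) is uniformly $O_p(s_0\log p/\sqrt{n\underline C})$. By (15), $\hat R\le K$ on $\mathcal E$, so Theorem 1 gives $Z^*=O_p(1)$. The factor $\sigma/\hat\sigma$ is therefore negligible, and (9) follows.

Thus $|T(\hat v)|\le Z^*+o_p(1)$. The function $F_R(z)$ is uniformly continuous on compact subsets of $[1,\infty)\times(0,\infty)$. Applying (5) conditionally on $\mathbf X$ proves both coverage statements. The last assertion follows from (9). ♢

*Proof of Corollary 1.* By (15) and Assumption 3, uniformly in $l$,
$$\frac{n\tilde\beta_l(\hat v_l)}{\hat\sigma\|\hat v_l\|}=\frac{\sigma}{\hat\sigma}Z(\hat v_l)+\frac{n\beta_l}{\hat\sigma\|\hat v_l\|}+o_p(1).$$
The Gaussian tail bound and Markov's inequality show that $O_p(p^{1-\tau'/2})$ zero coefficients are selected. Hence $\mathsf P(|\mathcal A(\tau)|\le m)\to1$ for some $m$ with $m\log p=o(\sqrt n)$. Theorem 2 proves the claim for BRP.

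Since $\max_l|Z(\hat v_l)|=O_p(\sqrt{\log p})$, the unselected coefficients are uniformly $O_p(\sqrt{\log p/n})$. With $A=\mathcal A(\tau)$ and $v=v(A,\infty,C_2)$, the MBRP estimator equals $v^\top Y/n$. By (18), its standardized bias is $v^\top\mathbf X_{A'}\beta_{A'}/\|v\|=O_p(s_0\log p/\sqrt n)$. Now apply (19). ♢

*Proof of Theorem 3.* Here $K$ depends only on $R$. Fix an integer $N$ and a small $\delta\le1/2$. For $0\le i\le N$, put
$$t_i=R^{i/N},\qquad c_i=\delta^{2(N-i)+1}.$$
Use the grid $\{(\infty,c_i)\}$, with $\underline C=c_0$ and $\overline C=c_N$.

Take disjoint sets $I_1,\dots,I_N\subset J$ with $|I_i|=\lceil\delta c_in/\log p\rceil$. Let $\gamma$ be constant on each $I_i$ and zero elsewhere, with $\|\gamma_{I_i}\|^2=1/t_{i-1}-1/t_i$. Let $\mathbf X_J$ have i.i.d. standard normal entries, and set $X_j=\mathbf X_J\gamma+\eta$ with an independent $\eta\sim N(0,\mathbf I/R)$. Then $\mathbf\Sigma$ has unit diagonal and $\Theta_{jj}=R$. Its eigenvalues are $1$ and $1\pm\sqrt{1-1/R}$.

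Define $w_i=X_j-\sum_{l\le i}\mathbf X_{I_l}\gamma_{I_l}=\mathbf Xb^{(i)}$, so that $w_0=X_j$. Then $w_i^\top w_l/n\to1/\max(t_i,t_l)$ in probability. For large $n$, the Cauchy–Schwarz inequality gives
$$\frac{\log p}{c_i}\|b_J^{(i)}\|_1^2\le\frac{\log p}{c_i}\sum_{l\le i}|I_l|\le2\delta n.$$
The entries of $E\mathbf X_J^\top w_i/n$ are at most $|I_{i+1}|^{-1/2}$ in absolute value, and they vanish when $i=N$. By Bernstein's inequality, with probability tending to one,
$$\frac{c_i}{\log p}\|\mathbf X_J^\top w_i\|_\infty^2\le2\delta n+Kc_in\le K\delta n.$$

Let $r_i$ be the dual residual at $c_i$. Apply (13) with $b=\hat b$ and $w=w_i$, and use $Q(\hat b)\le Q(b^{(i)})$. This yields
$$\|r_i-w_i\|^2\le2w_i^\top(w_i-X_j)+K\delta n=K\delta n+o_p(n).$$
Since $v(c_i)=nr_i/(r_i^\top X_j)$, it follows for small $\delta$ that, with probability tending to one, $\|v(c_i)-t_iw_i\|\le K\sqrt{\delta n}$ and
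$$\max_{i,l}\big|n^{-1}v(c_i)^\top v(c_l)-\min(t_i,t_l)\big|\le K\sqrt\delta.$$

The matrix $\min(t_i,t_l)$ is the covariance of Brownian motion. Let $n\to\infty$, then $\delta\to0$, then $N\to\infty$. In this iterated limit, $\hat R\to R$ and the law of $\max_i|Z(v(c_i))|$ converges to $F_R$. A diagonal argument gives sequences $N_n\to\infty$ and $\delta_n\to0$ with the same limits. They can be taken slow enough that (8) holds, and (9) completes the proof. ♢

*Proof of Theorem 4.* The upper bound follows from (19). For the lower bound, put $h^2=\kappa\log p/(8\Lambda)$.

We first show that, with probability tending to one, every unit vector $u\in\mathsf R^n$ satisfies
$$\#\{k\in J:|u^\top X_k|\ge h\}\ge p^{1-\kappa/2}.\tag{20}$$
Write $\mathbf X=\mathbf X'+\Lambda^{-1/2}\mathbf G'$, where $\mathbf G'$ has i.i.d. standard normal entries and is independent of $\mathbf X'$. For fixed $u$ and given $\mathbf X'$, the events $|u^\top X_k|\ge2h$ are independent. For large $p$, each has probability at least $1-\Phi(2h\sqrt\Lambda)\ge4p^{-\kappa/2}$. By Chernoff's bound, fewer than $p^{1-\kappa/2}$ of them occur with probability at most $\exp(-p^{1-\kappa/2}/4)$. A $1/n$-net of the sphere needs at most $(3n)^n$ points, and $\max_k\|X_k\|\le K\sqrt n$ on $\mathcal E$. Since $n\le p^{1-\kappa}$, a union bound proves (20).

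Let $u_A$ be the unit vector along $v(A,C_1,C_2)$, and put $d_A=u_\emptyset-u_A$. Let $S$ be the set counted in (20) for $u=u_\emptyset$. Consider the subsets $A\subset S$ of size $m$. By (18), $|u_A^\top X_k|=o(h)$ on $A$, so
$$|d_A^\top X_k|\ge3h/4\qquad\text{for }k\in A.$$
The set $H_A=\{k:|d_A^\top X_k|\ge h/2\}$ has fewer than $k_0$ elements. Otherwise (14) and (7) would give $k_0h^2/4\le Kn\|d_A\|^2=o(n)$, whereas $k_0h^2$ has order $n$.

Let $\tilde A$ be another such subset. If $|\tilde A\cap H_A|<m/2$, then (14) gives
$$mh^2/32\le\|\mathbf X_{\tilde A}^\top(d_{\tilde A}-d_A)\|^2\le Kn\|u_{\tilde A}-u_A\|^2.$$
The fraction of subsets $\tilde A$ with $|\tilde A\cap H_A|\ge m/2$ is at most $2^m(n/|S|)^{m/2}\le p^{-\kappa m/8}$. A greedy choice therefore gives at least $p^{\kappa m/8}$ vectors $u_A$ at mutual distance at least $K^{-1}\sqrt{m\log p/n}$.

Sudakov's inequality says that $N$ vectors at mutual distance at least $d$ satisfy $E\max u^\top\zeta\ge c\,d\sqrt{\log N}$, where $\zeta$ is standard normal and $c$ is an absolute constant. Hence $E(\max_Au_A^\top\zeta\mid\mathbf X)\ge m\log p/(K\sqrt n)$. The maximum is $1$-Lipschitz in $\zeta$, so its conditional variance is at most one. This proves the lower bound.

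For the last assertion, (18) shows that the bias term in (3) is uniformly $O_p(1)$. Thus $\max_A|T(v(A,C_1,C_2))|\to\infty$ in probability. ♢

### 6.5 Technical details in Section 4

*Proof of Proposition 3.* Write $u(C)=v(C)/\|v(C)\|$. By rotation invariance, $u(C)$ is uniform on the sphere, so the maximum of $\|u(C)\|_\infty$ over the grid is $o_p(1)$.

The empirical law of the centered residuals is within Wasserstein-2 distance $n^{-1/2}\|\mathbf X(\hat\beta-\beta)\|+|\bar\epsilon|$ of the empirical law of the errors. It therefore converges in that metric, in probability, to the error law. As in Freedman (1981), use the quantile coupling between the bootstrap errors and vectors $\epsilon'_1,\dots,\epsilon'_B$ of fresh errors, independent of the data. Given the data, the coordinatewise differences are i.i.d. and centered, with variance $o_p(1)$.

Together with (7), (18) and the bootstrap version of Assumption 3, this shows that the $b$th bootstrap pivot at $(C_1,C_2)$ equals
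$$u(C_2)^\top\epsilon'_b/\sigma+o_p(1).$$
Each leading term is asymptotically standard normal, and there are finitely many of them. With probability tending to one, the admissible set therefore equals a set determined by $(\mathbf X,\epsilon'_1,\dots,\epsilon'_B)$. Let $C'$ be the smallest value of $C_2$ in the latter set.

The rule minimizes $\|v(\hat A,C_1,C_2)\|$ over the admissible points. By (7) and monotonicity of $\|v(C)\|$, we have $\|v(\hat C_2)\|^2-\|v(C')\|^2=o_p(n)$. Then (4) gives $\|u(\hat C_2)-u(C')\|=o_p(1)$. The grid is fixed, so Chebyshev's inequality for each pair of grid points, together with (9), yields
$$T(\hat v)=u(C')^\top\epsilon/\sigma+o_p(1).$$
The vector $u(C')$ is independent of $\epsilon$, and its largest coordinate is $o_p(1)$. The Lindeberg central limit theorem completes the proof. ♢
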